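# The Laplace Algorithm When the Model Is Wrong: A Sharp Threshold for Mixtures with Strongly Log-Concave Likelihoods

Claude

*Autonomous unpublished manuscript*

Summary

The Laplace algorithm is a Gibbs sampler in which nuisance parameters are removed by a Laplace approximation. Its original guarantee holds on average over data generated from the model. We ask when it is valid without a true model.

Consider a finite mixture with Dirichlet$(\alpha)$ weights and $d$-dimensional nuisance parameters in a compact set. Suppose that the individual log-likelihoods are uniformly smooth and strongly concave, and that their sums have maxima away from the boundary. With a fixed minimal group size, the total variation error tends to zero uniformly over all such data sets if and only if $\alpha\ge d/2$. For $\alpha>d/2$ it is at most of order $n^{-a}$, up to a logarithm, where $a=\min\{\alpha-d/2,\,1-d/(2\alpha),\,1/2\}$. This exponent is optimal over the class. For $\alpha<d/2$ the algorithm fails whenever the best approximating mixture is nondegenerate and has fewer components than the fitted one. The surplus components then hold a bounded number of observations, and we find its limit law.

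For a three-state hidden Markov model with Dirichlet priors, no $\alpha$ gives uniform validity. In contrast, for correctly specified models with exponential family emissions and under an interiority condition, a truncation below $\sqrt n$ gives validity for every $\alpha$, even at singular parameter values.

*Some key words: Gibbs algorithm; Laplace approximation; Latent variable models; Misspecification; Overfitted mixtures*

# 1 INTRODUCTION

In a latent variable model, the hidden states $S$ and the parameter $\lambda$ of their distribution are often of interest, while the emission parameters are a nuisance. Integrating the latter out of a Gibbs sampler is attractive, but the integral is rarely explicit. DiMatteo, Genovese and Kass (2001) used a Laplace approximation for this purpose in spline regression. Guihenneuc-Jouyaux and Rousseau (2005) developed the idea for latent variable models and called the resulting sampler the Laplace algorithm. Related approximations are used by Fujimaki and Morinaga (2012) and by Gómez-Rubio and Rue (2018).

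Guihenneuc-Jouyaux and Rousseau bound the error in the stationary distribution outside a set of data with small prior predictive probability. Such a bound gives no information about a misspecified distribution. Nor does it cover an exceptional parameter value, such as one with fewer states than the fitted model. Their paper closes by asking about misspecification.

We answer this question for a class of smooth models. The approximation needs every state to contain many observations, and the issue is whether data can force a state to be almost empty. For mixtures satisfying assumptions [A1]–[A2] below, we show that this is impossible when $\alpha\ge d/2$, with no probabilistic assumption on the data. When $\alpha<d/2$ it can be caused by an arbitrarily slight misspecification.

The number $d/2$ is familiar from Rousseau and Mengersen (2011), the closest earlier result. They assume a correctly specified, strongly identifiable mixture. They show that $\alpha<d/2$ reduces the surplus weights to about $n^{-1/2}$ or less, while $\alpha>d/2$ leads to duplicated components. This is the basis for the common choice of a small $\alpha$ (Malsiner-Walli, Frühwirth-Schnatter and Grün, 2016). Gassiat and Rousseau (2014) study correctly specified hidden Markov models. Under misspecification, Guha, Ho and Nguyen (2021) give contraction rates for the mixing measure, and Cai, Campbell and Broderick (2021) give conditions under which the posterior number of components diverges. These results do not decide whether a group has bounded size. Our Theorem 1 is a distribution-free lower bound on the weights. Theorem 3 is a misspecified counterpart of the Rousseau–Mengersen theorem, with an exact limit law.

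Several of our tools have earlier sources. Nobile (2004) obtained data-free inequalities between marginal likelihoods from empty components; these give Theorem 1(i) when $\alpha<d/2$. Miller and Harrison (2014) and Alamichel *et al.* (2024) compare partitions by splitting clusters. The gradient function is that of Lindsay (1983). The passage from prior predictive to posterior probabilities in Appendix E adapts arguments of Guihenneuc-Jouyaux and Rousseau (2005) and of Ghosal, Ghosh and van der Vaart (2000).

Section 2.1 defines the algorithm and Section 2.2 states the results. Section 3 gives an example and a remedy. The longer proofs are in the Appendices.

# 2 LAPLACE APPROXIMATION

## 2.1 The Laplace Algorithm

There are $n$ individuals. Individual $i$ has observations $X_{i1},\dots,X_{iT}$ and hidden states $S_{i1},\dots,S_{iT}$ in $\{1,\dots,K\}$, where $T$ and $K\ge2$ are fixed. Given $\lambda$, the individual paths are independent. Given the states, the observations are independent with densities $f(\cdot|\theta_{S_{ij}})$. The parameters $\theta_1,\dots,\theta_K$ are independent of each other and of $\lambda$, with prior density $\pi$ on $\Theta\subset\mathbb R^d$.

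The *mixture model* is the case $T=1$, where $\lambda=w$ is the vector of state probabilities and has a Dirichlet$(\alpha,\dots,\alpha)$ prior. An observation may be a vector of repeated measurements and may carry covariates.

Write $\ell_x(\theta)=\log f(x|\theta)$. For a group $A$ of observations, let $\ell_A$ be the sum of their log-likelihoods and $\hat\theta_A$ its maximiser. Put $\hat\ell_A=\ell_A(\hat\theta_A)$ and $J_A=-\nabla^2\ell_A(\hat\theta_A)$. The integrated likelihood and its Laplace approximation (Tierney and Kadane, 1986) are

$$g(A)=\int_\Theta e^{\ell_A(\theta)}\pi(\theta)d\theta,\qquad \hat g(A)=(2\pi)^{d/2}|J_A|^{-1/2}\pi(\hat\theta_A)e^{\hat\ell_A}.$$

We set $\hat g(A)=0$ if $\ell_A$ has no stationary point in $\Theta$.

Let $A_s$ be the group allocated to state $s$ and $n_s$ its size. For a truncation level $m\ge1$, let $B=\{\min_sn_s\ge m\}$. The algorithm alternates two steps:

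1. Draw $\lambda$ from its exact conditional distribution given $S$.
2. Draw $S$ with probability proportional to $\mathbb I_B(S)\,p(S|\lambda)\prod_s\hat g(A_s)$.

Guihenneuc-Jouyaux and Rousseau take $m=n^\beta$ with $\beta\in(1/2,1)$. Their set $B$ also imposes regularity bounds, which we replace by assumptions on the model.

Let $\Pi(\cdot|X)$ be the true posterior and $E^\Pi$ its expectation. Let $\Delta_n$ be the total variation distance between the stationary distribution of the algorithm and the true posterior of $(\lambda,S)$. We set $\Delta_n=1$ if the former is undefined. Its density with respect to the posterior is $\omega/E^\Pi\omega$, where

$$\omega(S)=\mathbb I_B(S)\prod_s\frac{\hat g(A_s)}{g(A_s)}.$$

By the triangle inequality,

$$\Pi(B^c|X)\le\Delta_n=\frac{E^\Pi|\omega-E^\Pi\omega|}{2E^\Pi\omega}\le E^\Pi|\omega-1|.\tag{1}$$

Below, $c$ and $C$ are positive constants that may change from line to line. They never depend on $n$ or on the data set.

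## 2.2 Validity Of The Approximation

We use the following assumptions.

**[A1]** $\Theta$ is compact and convex with nonempty interior, and $\pi$ is positive and twice continuously differentiable on $\Theta$.

**[A2]** There are a nonempty set $\mathcal X$ of observation values and a constant $M$ with two properties:

- For $x\in\mathcal X$, the function $\ell_x$ has continuous derivatives of orders one to four bounded by $M$, and $-\nabla^2\ell_x\ge M^{-1}I$ on $\Theta$.
- Every finite sum of such functions attains its maximum at distance at least $1/M$ from $\partial\Theta$.

A data set is *admissible* if all its observations belong to $\mathcal X$. We write $\bar\Delta_n$ for the supremum of $\Delta_n$ over admissible data sets.

For a suitable $\Theta$, [A2] holds in any regular minimal exponential family whose observed sufficient statistics stay in a compact subset of the interior of the mean space. Bounded data in a normal location model are one example. Another is a latent class model for repeated normal measurements with unknown means and variances, provided that the individual sample means and log sample variances are bounded. A single normal observation with unknown variance is not covered.

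By [A2] there is a constant $R$ such that

$$f(x|\theta)\le R\,f(x|\theta')\qquad(x\in\mathcal X,\ \theta,\theta'\in\Theta).\tag{2}$$

**Lemma 1** *Under* [A1]–[A2], *for every admissible group $A$ of size $\nu\ge1$ and every $u\in[0,1]$,*

$$\Big|\frac{\hat g(A)}{g(A)}-1\Big|\le\frac C\nu,\qquad c\le(1+\nu u)^{d/2}\int_\Theta e^{u(\ell_A-\hat\ell_A)}\pi\,d\theta\le C.$$

*Proof of Lemma 1*: The second claim follows from

$$c\nu|\theta-\hat\theta_A|^2\le\hat\ell_A-\ell_A(\theta)\le C\nu|\theta-\hat\theta_A|^2.$$

It also shows that $\hat g/g$ is bounded, so we may take $\nu$ large in the first claim. Substitute $\theta=\hat\theta_A+y/\sqrt\nu$. The region $|y|>\nu^{1/8}$ contributes $O(e^{-c\nu^{1/4}})$ to $g/\hat g$. On its complement, the integrand is the $N(0,\nu J_A^{-1})$ density multiplied by

$$1+\nu^{-1/2}P(y)+O\{(1+|y|^6)/\nu\},$$

where $P$ is an odd polynomial with bounded coefficients. The odd term integrates to zero. □

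Together with (1), this gives

$$\Delta_n\le\sum_s\Pi(n_s<m|X)+C\sum_sE^\Pi(1+n_s)^{-1}.\tag{3}$$

### 2.2.1 Mixtures With Arbitrary Data

Let $Z_k$ be the marginal likelihood of the mixture model with $k$ components. Define

$$I_n=\int_0^1u^{\alpha-1}(1+nu)^{-d/2}du,\qquad N_n=\min\{nI_n^{1/\alpha},\sqrt n\}.$$

Their orders are as follows.

| | $\alpha<d/2$ | $\alpha=d/2$ | $\alpha>d/2$ |
|---|---|---|---|
| $I_n$ | $n^{-\alpha}$ | $n^{-d/2}\log n$ | $n^{-d/2}$ |
| $N_n$ | $1$ | $(\log n)^{1/\alpha}$ | $n^{\min\{1-d/(2\alpha),\,1/2\}}$ |

**Theorem 1** *In the mixture model, under* [A1]–[A2], *every admissible data set satisfies:*

(i) $Z_K\ge c\,I_nZ_{K-1}$;

(ii) $\Pi(nw_s\le y|X)\le C(y/N_n)^\alpha$ *for all $s$ and all $y>0$.*

*Proof of Theorem 1*: See Appendix A. For (i), we split a large group between two components. For (ii), we show that a small weight cannot be much more likely than both a zero weight and a weight of order $n^{-1/2}$. The zero weight is then controlled by (i).

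We can now state the main result.

**Theorem 2** *Consider the mixture model under* [A1]–[A2], *with $m$ fixed.*

(i) *$\bar\Delta_n\to0$ if and only if $\alpha\ge d/2$.*

(ii) *If $\alpha>d/2$, then $\bar\Delta_n\le Cn^{-a}$, with an extra factor $\log n$ when $\alpha=1$, where*

$$a=\min\Big\{\alpha-\frac d2,\ 1-\frac d{2\alpha},\ \frac12\Big\}.$$

(iii) *For every $d$ and $K$ there is a model satisfying* [A1]–[A2] *in which, for large $n$, $\bar\Delta_n\ge cn^{-a}$ when $d/2<\alpha\le d$, and $\bar\Delta_n\ge cn^{-a}/\log n$ when $\alpha>d$. In this model, replacing the fixed $m$ by $n^\beta$ with $\beta>1/2$ gives $\bar\Delta_n\to1$ for every $\alpha$.*

*Proof of Theorem 2*: See Appendix B.

The equivalence in (i) holds separately in each model of the class. Part (iii) shows that the original truncation is too severe for uniform validity, because data can support a component with only slightly more than $\sqrt n$ observations.

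### 2.2.2 Mixtures With A Misspecified Distribution

Failure for $\alpha<d/2$ does not require contrived data. Let the $X_i$ be independent with law $P_0$ concentrated on $\mathcal X$. For a mixture $p^*=\sum_{l\le k}w_l^*f(\cdot|\theta_l^*)$ with positive weights and distinct interior atoms, put

$$D(\theta)=\int\frac{f(x|\theta)}{p^*(x)}\,dP_0(x),\qquad\rho(\theta)=\min_l|\theta-\theta_l^*|.$$

**[M]** There is such a mixture with $k<K$ for which $D\le1-c\rho^2$ on $\Theta$ and the functions $f(\cdot|\theta^*_l)/p^*$ are linearly independent in $L^2(P_0)$.

The inequality $D\le1$ says that $p^*$ maximises the expected log-likelihood over all mixtures (Lindsay, 1983). Thus [M] asks for a nondegenerate best approximation with fewer than $K$ components. It implies misspecification, since $D\equiv1$ when $P_0$ has density $p^*$.

Let $q=K-k$, and define

$$\kappa_j=\frac{\Gamma(j+\alpha)}{\Gamma(\alpha)\,j!}\int_\Theta D^j\pi\,d\theta,\qquad\kappa=\sum_{j\ge0}\kappa_j=\int_\Theta(1-D)^{-\alpha}\pi\,d\theta.$$

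By [M], $\kappa$ is finite when $\alpha<d/2$.

**Theorem 3** *In the mixture model, under* [A1], [A2] *and* [M], *the following hold in $P_0$-probability.*

(i) *For every $\alpha$, the ratio $Z_K/(I_n^qZ_k)$ is bounded away from zero and infinity.*

(ii) *If $\alpha>d/2$, then $\Pi(\min_sw_s\le\delta_n|X)\to0$ for every sequence $\delta_n\to0$.*

(iii) *If $\alpha<d/2$, the posterior law of the sizes of the $q$ smallest groups, listed by label, converges to that of independent variables with probabilities $\kappa_j/\kappa$, $j\ge0$. Moreover,*

$$n^{\alpha q}\frac{Z_K}{Z_k}\longrightarrow\binom Kq\frac{\Gamma(K\alpha)}{\Gamma(k\alpha)}\,\kappa^q.$$

*Consequently $\Delta_n\ge1-(\sum_{j\ge m}\kappa_j/\kappa)^q-o_P(1)$ for fixed $m$, and $\Delta_n\to1$ if $m\to\infty$.*

*Proof of Theorem 3*: See Appendix C. A surplus component at $\theta$ with small weight $w$ costs about $nw\{1-D(\theta)\}$ in log-likelihood. This first-order cost vanishes in a correct model.

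### 2.2.3 Hidden Markov Models

We return to general $T$. The following is a version of the occupancy hypothesis of Guihenneuc-Jouyaux and Rousseau in which the constant does not depend on $\lambda$. It holds if the initial distribution is fixed and positive.

**[H]** There is $c_0>0$ such that $p(S_{ij}=s\text{ for some }j\,|\lambda)\ge c_0$ for all $i$, $s$ and $\lambda$.

**Theorem 4** *Assume* [A1]–[A2].

(i) *Under* [H], *if $m\le n^\beta$ with $\beta<1$, then $\bar\Delta_n\le C/n$.*

(ii) *Let $K=3$ and $T=4$. Let the paths be Markov chains whose initial distribution and transition rows have independent Dirichlet$(\alpha,\alpha,\alpha)$ priors. Suppose that two functions $\ell_x$, $x\in\mathcal X$, have different maximisers. Then $\liminf\bar\Delta_n>0$ for every $\alpha$ and every choice of $m$.*

*Proof of Theorem 4*: Given the parameters and the data, the paths are independent. By (2) and [H], each visits state $s$ with probability at least $c_0R^{-T}$. Hence $\Pi(n_s\le cn|X)\le e^{-cn}$, and (3) gives (i). Part (ii) is proved in Appendix D. □

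The picture changes when the model is correct. Let $\vartheta=(\lambda,\theta_1,\dots,\theta_K)$, and let $v_s=v_s(\lambda)$ be the probability that a path visits $s$. We replace [A2] by three assumptions.

**[W1]** $f(x|\theta)=\exp\{\theta\cdot x-\psi(\theta)\}$ is a minimal exponential family with $\psi$ finite on $\mathbb R^d$, and $\Theta$ is a closed ball.

**[W2]** The paths are identically distributed and $\lambda=(w,\zeta)$. The initial distribution $w$ has a Dirichlet$(\alpha,\dots,\alpha)$ prior. The law of a path given its first state depends only on $\zeta$, and is real analytic in a neighbourhood of a compact polytope $L$. The prior of $\zeta$ is carried by $L$ and independent of $w$. It gives mass at least $cr^C$ to each ball of radius $r\le1$ centred in $L$.

**[W3]** The data come from some parameter $\vartheta_0$. No parameter giving the same distribution of the data has a state with both $v_s>0$ and $\theta_s\in\partial\Theta$.

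Assumption [W2] covers mixtures and chains with Dirichlet rows. It also covers continuous-time chains observed at common times, with uniform priors on bounded rates. For normal location or Poisson emissions, [W3] only requires the true emission parameters to be interior. States of $\vartheta_0$ may coincide or have probability zero.

**Theorem 5** *Under* [A1] *and* [W1]–[W3], *if $m\le n^\beta$ with $\beta<1/2$, then $\Delta_n\to0$ in probability, for every $\alpha>0$.*

*Proof of Theorem 5*: See Appendix E. Correctly specified data cannot distinguish between weights much smaller than $n^{-1/2}$, so even a superfluous state keeps many observations.

# 3 EXAMPLE

Fit a mixture of two $N(\theta,I_d)$ distributions with $\alpha<d/2$. Let $\Theta$ be the centred ball of radius $r+1$, let $\pi$ satisfy [A1], and take $m=n^{1/4}$. If the data are standard normal, Theorem 5 gives $\Delta_n\to0$.

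Now condition the standard normal law on $|x|\le r$. With $Y\sim N(0,I_d)$ and $p^*$ its density,

$$D(\theta)=\frac{P(|Y+\theta|\le r)}{P(|Y|\le r)}.$$

This function is strictly decreasing in $|\theta|$. Its Hessian at zero is $\mathrm{Cov}(P_0)-I_d$, which is negative definite. Thus [M] holds with $k=1$. By Theorem 3, the posterior probability of an empty component tends to $1/\kappa$, and $\Delta_n\to1$. This is so for every $r$, although the two data distributions are arbitrarily close in total variation when $r$ is large.

There is a remedy, at the cost of computing some integrals. Remove the indicator $\mathbb I_B$, use $\hat g$ for groups of size at least $m$, and use $g$ for smaller groups. Lemma 1 then gives $|\omega-1|\le C/m$ for every allocation. The error is therefore at most $C/m$ for all admissible data and every latent process.

# 4 CONCLUSIONS

For mixtures satisfying [A1]–[A2], the prior on the weights decides whether the Laplace algorithm can be trusted without trusting the model. The choice $\alpha<d/2$, which is recommended for removing surplus components, is exactly the one for which it cannot. For hidden Markov models, increasing a common Dirichlet parameter is not enough in general, whereas a fixed positive initial distribution is.

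These results concern the stationary distribution and say nothing about mixing times. The worst-case theory does not cover models in which single observations have their likelihood maximum on the boundary. It would also be useful to characterise the priors on transition matrices that give uniform validity.

# APPENDIX A: PROOF OF THEOREM 1

*Part* (i). The ratio $u=w_K/(w_1+w_K)$ is Beta$(\alpha,\alpha)$. It is independent of $(w_1+w_K,w_2,\dots,w_{K-1})$, which is Dirichlet$(2\alpha,\alpha,\dots,\alpha)$. Therefore

$$Z_{K-1}=\sum_Sp(S)\prod_{s=1}^{K-1}g(A_s),\qquad Z_K=\sum_Sp'(S)\,g_2(A_1)\prod_{s=2}^{K-1}g(A_s).$$

Here both sums run over $\{1,\dots,K-1\}^n$, $p$ and $p'$ are the allocation probabilities under the two Dirichlet laws, and

$$g_2(A)=E\prod_{i\in A}\{(1-u)f(X_i|\theta)+uf(X_i|\theta')\},$$

with $\theta,\theta'$ independent draws from $\pi$.

By symmetry, allocations with $n_1\ge n/(K-1)$ carry at least a fraction $1/(K-1)$ of $Z_{K-1}$. For these allocations,

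$$\frac{p'(S)}{p(S)}=\mathrm{const}\cdot\frac{\Gamma(n_1+2\alpha)}{\Gamma(n_1+\alpha)}\,\frac{\Gamma(n+(K-1)\alpha)}{\Gamma(n+K\alpha)}\ge c.$$

The inequality between arithmetic and geometric means gives

$$g_2(A)\ge E\Big[\int e^{(1-u)\ell_A}\pi\,d\theta\int e^{u\ell_A}\pi\,d\theta\Big].$$

The first integral is at least $e^{-u\hat\ell_A}g(A)$. By Lemma 1, the second is at least $ce^{u\hat\ell_A}(1+nu)^{-d/2}$. Integrating over $u\le1/2$ yields $g_2(A_1)\ge cI_ng(A_1)$, which proves (i).

*Part* (ii). Take $s=K$. The weight $t=w_K$ is Beta$(\alpha,(K-1)\alpha)$. It is independent of the mixture $p$ formed from the other components with renormalised weights, and $p$ follows the prior of the model with $K-1$ components. Set

$$\Psi(t)=E\prod_{i=1}^n\{(1-t)p(X_i)+tf(X_i|\theta_K)\},$$

where the expectation is over the prior of $(p,\theta_K)$. Then $\Psi(0)=Z_{K-1}$, and the prior mean of $\Psi(t)$ is $Z_K$.

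By (2), the logarithm of each factor has second derivative in $t$ at least $-R^2$. Hence $e^{nR^2t^2/2}\Psi(t)$ is an average of log-convex functions, and so it is convex. Put $h=1/(4\sqrt n)$. For $t\le h\le t'\le2h$ we get

$$\Psi(t)\le C\{\Psi(0)+\Psi(t')\}.$$

The interval $[h,2h]$ has prior probability at least $cn^{-\alpha/2}$, so it contains a point $t'$ with $\Psi(t')\le Cn^{\alpha/2}Z_K$. Using (i), we obtain for $t\le h$

$$\Pi(w_K\le t|X)\le Ct^\alpha(I_n^{-1}+n^{\alpha/2})\le C(nt/N_n)^\alpha.$$

For $t>h$ the bound is trivial after enlarging $C$. □

# APPENDIX B: PROOF OF THEOREM 2

*Upper bound.* Given the parameters and the data, $n_s$ is a sum of independent Bernoulli variables. By (2) its mean $\mu$ lies between $nw_s/R$ and $Rnw_s$. Its generating function is at most $e^{-\mu(1-x)}$ for $x\in[0,1]$. So, conditionally,

$$P(n_s<m)\le e^{1-\mu/(2m)},\qquad E(1+n_s)^{-1}\le\min(1,1/\mu).$$

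Theorem 1(ii) and (3) now give

$$\bar\Delta_n\le C\Big(\frac m{N_n}\Big)^\alpha+C\int_0^1\min\{1,(xN_n)^{-\alpha}\}\,dx.$$

For fixed $m$ and $N_n\to\infty$, this has order $N_n^{-\min(\alpha,1)}$, with a factor $\log N_n$ if $\alpha=1$. This proves (ii) and the sufficiency in (i).

*Lower bound in every model.* Take $n$ copies of one $x\in\mathcal X$. Put $\gamma=\alpha-d/2$ and $H_n=\sum_{j=0}^n(1+j)^{\gamma-1}$. By Lemma 1, the posterior probabilities of $(n_1,\dots,n_K)$ are proportional to $\prod_s(1+n_s)^{\gamma-1}$, up to bounded factors.

Some $n_s$ is at least $n/K$, so the sum of these products is at most $Cn^{\gamma-1}H_n^{K-1}$. The terms with $n_K=0$ and $n_2,\dots,n_{K-1}\le n/K$ sum to at least $cn^{\gamma-1}H_n^{K-2}$. By (1), $\Delta_n\ge c/H_n$. This proves the necessity in (i), and the bound $cn^{-a}$ when $d/2<\alpha\le1$.

*A least favourable model.* Let $\Theta$ be the centred ball of radius 3, and write $\theta^{(1)}$ for the first coordinate. Choose a closed ball $U$ of positive radius inside an open ball $U'$ whose closure lies in $\{|\theta|<1,\ \theta^{(1)}>0\}$. Choose two smooth functions:

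- $u_1\ge0$, equal to $|\theta|^2$ near zero and vanishing exactly on $\{0\}\cup U$;
- $\chi$, with values in $[0,1]$, equal to one on $U'$, and vanishing near zero and outside the unit ball.

Put

$$u(\theta)=\epsilon u_1(\theta)+(3\sqrt d+1)(|\theta|-1)_+^6,\qquad D_z=e^{-u}-z\chi.$$

For a covariate $z$ and $x\in\{-1,1\}^d$, define

$$f(x|\theta,z)=2^{-d-1}D_z(\theta)\,\frac{e^{\theta\cdot x}}{\prod_j\cosh\theta^{(j)}},$$

and give the remaining probability to one further outcome, which is excluded from $\mathcal X$. For small $\epsilon$ and $|z|$, the log-likelihoods are uniformly smooth and strongly concave. They are smaller on $\{|\theta|\ge2\}$ than at zero. Hence [A2] holds.

Take $\pi\propto\exp(\tau\theta^{(1)})$. In the integral of Lemma 1, keep the prior factor $\exp(\tau y^{(1)}/\sqrt\nu)$ separate and bound it below by its cubic Taylor polynomial. This gives

$$g/\hat g\ge1+(c\tau^2-C\tau-C)/\nu-C\tau^3\nu^{-3/2},$$

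with constants independent of $\tau>0$. We fix $\tau$ so large that, for some $\nu_0$,

$$g(A)/\hat g(A)\ge1+1/\nu\qquad(\nu\ge\nu_0).\tag{4}$$

*Its likelihood.* Give all observations the same $z=o(1)$, and use the $2^d$ outcomes equally often. The fewer than $2^d$ left-over observations change the log-likelihood by $O(1)$. Let $y_i$ be $2^{d+1}$ times the mixture density at $X_i$, and let $\mathcal L=\prod_iy_i$. With $\varphi(y)=y-1-\log y$,

$$\log\mathcal L=-n\sum_sw_s\{1-D_z(\theta_s)\}-\sum_i\varphi(y_i)+O(1).$$

The $y_i$ are bounded above and away from zero, so $\varphi(y_i)$ is comparable to $(y_i-1)^2$.

Let $b=\sum_{\theta_s\in U'}w_s$ and $V=\sum_{\theta_s\notin U'}w_s|\theta_s|^2$. We have $1-D_z\ge z$ on $U'$, and $1-D_z\ge c|\theta|^2$ elsewhere. Over the balanced observations, the average of $X_i^{(1)}(y_i-1)$ equals

$$\sum_sw_sD_z(\theta_s)\tanh\theta_s^{(1)}\ge cb-C\sqrt V.$$

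By the Cauchy–Schwarz inequality, $nb^2\le C\{nV+\sum_i\varphi(y_i)\}$. Therefore

$$\log\mathcal L\le C-nzb-cn(V+b^2).\tag{5}$$

Conversely, $\log\mathcal L\ge-C$ when all $|\theta_s|\le n^{-1/2}$. When $\theta_K\in U$ and the other $|\theta_s|$ are at most $n^{-1/2}$,

$$\log\mathcal L\ge-C-nzw_K-C_1nw_K^2.\tag{6}$$

*Two competing regions.* Call the prior integral of $\mathcal L$ over a set its *mass*. The set $E_1=\{\min_sw_s\ge1/(2K)\}$ has mass at least $cn^{-Kd/2}$.

Let $\alpha>d/2$. In (5), each $\theta_s\notin U'$ integrates to at most $C(nw_s)^{-d/2}$. So $\{b=0\}$ has mass at most $Cn^{-Kd/2}$, and $\{b>1/2\}$ has exponentially small mass. The set where $b\le1/2$ and exactly $j\ge1$ components lie in $U'$ has mass at most

$$Cn^{-(K-j)d/2}\int_0^1b^{j\alpha-1}e^{-nzb-cnb^2}db.\tag{7}$$

We choose $z$ and $t_n$ so that $E_2=\{0<b\le t_n\}$ and the whole space both have mass of order $n^{-Kd/2}$.

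If $\alpha\le d$, take $t_n=n^{-d/(2\alpha)}$ and $z=1/(nt_n)$. Then (7) bounds the total mass. Since $nt_n^2\le1$, (6) gives the lower bound for $E_2$.

If $\alpha>d$, take $t_n=n^{-1/2}\log n$ and $z\in[-z_n,0]$, where $z_n=C_2\sqrt{\log n/n}$. By (5), the mass of $\{b>t_n\}$ is smaller than any power of $1/n$. At $z=0$, (7) shows that $E_2$ has mass $o(n^{-Kd/2})$. At $z=-z_n$, apply (6) with $z_n/(4C_1)\le w_K\le z_n/(2C_1)$. There $\mathcal L\ge cn^{C_2^2/(8C_1)}$, so the mass of $E_2$ tends to infinity if $C_2$ is large. By continuity, some intermediate $z$ gives $E_2$ mass exactly $n^{-Kd/2}$.

In both cases $E_1$ and $E_2$ have posterior probabilities bounded away from zero. On $E_1$, Lemma 1 gives $\omega\ge1-C/n$ with conditional probability tending to one. On $E_2$, Markov's inequality gives $\min_sn_s\le2Rnt_n$ with conditional probability at least $1/2$. The first step of this Appendix shows that $\Pi(\min_sn_s<\nu_0|X)\to0$. Thus, by (4), $\omega\le1-c/(nt_n)$ with posterior probability bounded away from zero.

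Since $\omega\le C$ and $t_n\to0$, the identity in (1) yields $\Delta_n\ge c/(nt_n)$. This is the lower bound in (iii) for $\alpha\ge1$.

*Growing truncation.* Let $\alpha$ be arbitrary, $t_n=n^{-1/2}\log n$ and $z=-z_n$. The mass of $E_2$ tends to infinity as above, while (5) shows that its complement has bounded mass. So $\min_sn_s<n^\beta$ with posterior probability tending to one for every $\beta>1/2$. By (1), $\Delta_n\to1$. □

# APPENDIX C: PROOF OF THEOREM 3

*A global bound.* Let $D_n(\theta)=n^{-1}\sum_if(X_i|\theta)/p^*(X_i)$. For a mixture $p$, put $y_i=p(X_i)/p^*(X_i)$ and $\mathcal L=\prod_iy_i$. With $\varphi$ as in Appendix B,

$$\log\mathcal L=n\sum_sw_s\{D_n(\theta_s)-1\}-\sum_i\varphi(y_i),\tag{8}$$

and $\varphi(y_i)$ is comparable to $(y_i-1)^2$ by (2).

We have $\sum_lw_l^*D(\theta_l^*)=\sum_lw_l^*D_n(\theta_l^*)=1$. With [M], this gives $D(\theta_l^*)=1$ and $\nabla D(\theta_l^*)=0$. Set $\epsilon_l=D_n(\theta_l^*)-1$. Then $\sum_lw_l^*\epsilon_l=0$ and

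$$\xi_n=n\sum_l\{\epsilon_l^2+|\nabla D_n(\theta_l^*)|^2\}=O_P(1).$$

The summands of $D_n$ have bounded derivatives up to order four, so $D_n\to D$ in $C^2(\Theta)$ almost surely.

Partition $\Theta$ into cells according to the nearest atom. Expand $D_n-D$ at $\theta_l^*$ and use [M]. With probability tending to one,

$$D_n(\theta)-1\le\epsilon_l+C\xi_n/n-c\rho(\theta)^2\qquad\text{on cell }l.$$

Let $W_l$ be the total weight in cell $l$, and let $V=\sum_sw_s\rho(\theta_s)^2$. Uniformly in $i$,

$$y_i-1=\sum_l(W_l-w_l^*)\frac{f(X_i|\theta_l^*)}{p^*(X_i)}+O(\sqrt V).\tag{9}$$

The empirical Gram matrix of these ratios has a positive definite limit. Hence $n|W-w^*|^2\le C\{nV+\sum_i\varphi(y_i)\}$. Since $\sum_lW_l\epsilon_l=\sum_l(W_l-w_l^*)\epsilon_l$, equation (8) gives

$$\log\mathcal L\le C\xi_n-cn(V+|W-w^*|^2).\tag{10}$$

Divide all marginal likelihoods by $\prod_ip^*(X_i)$, and put $r_n=n^{-(kd+k-1)/2}$. For $k$-component parameters within $n^{-1/2}$ of $(w^*,\theta^*)$, (8) gives $\log\mathcal L\ge-C(1+\xi_n)$. Together with Theorem 1(i), applied $q$ times, this shows

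$$Z_k\ge ce^{-C\xi_n}r_n,\qquad Z_K\ge cI_n^qZ_k.\tag{11}$$

*Integration.* By (10) and (11), the region $|W-w^*|>\min_lw_l^*/2$ has vanishing posterior probability. Outside it, every cell contains a component of weight at least $c$. Choose one such *leader* per cell, and call the other $q$ components *surplus*. There are finitely many choices.

Given the surplus components, the integral of the bound (10) over the leaders' parameters and their $k-1$ free weights is at most $Ce^{C\xi_n}r_n$. The parameter of a surplus component of weight $u$ integrates to at most $C(1+nu)^{-d/2}$. Hence $Z_K\le O_P(1)\,r_nI_n^q$, and (i) follows from (11). The same calculation shows that, uniformly in $F\subset[0,1]$, the posterior probability that some surplus weight lies in $F$ is at most

$$O_P(1)\,I_n^{-1}\int_Fu^{\alpha-1}(1+nu)^{-d/2}du.$$

For $\alpha>d/2$, the choice $F=[0,\delta_n]$ proves (ii). For $\alpha<d/2$, take $F=[y/n,1]$ with $y$ large. We find that the surplus values of $nw_s$, and hence of $n_s$, are tight under the posterior. The leaders have sizes of order $n$.

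*The limit law.* Fix $j=(j_1,\dots,j_q)$ with sum $|j|$. Let $Z(j)$ be the contribution to $Z_K$ of allocations in which the last $q$ groups have these sizes. Integrating out their weights gives

$$\frac{Z(j)}{Z_k}=\frac{\Gamma(K\alpha)\Gamma(n-|j|+k\alpha)}{\Gamma(k\alpha)\Gamma(n+K\alpha)}\prod_{r=1}^q\frac{\Gamma(j_r+\alpha)}{\Gamma(\alpha)}\ E\sum\prod_{r=1}^q\prod_{i\in A_r}\frac{f(X_i|\theta_r)}{p(X_i)}.$$

The sum is over disjoint sets $A_r$ of sizes $j_r$. In the expectation, $p$ follows the posterior of the $k$-component model and the $\theta_r$ are independent draws from $\pi$.

By (9)–(11), applied with $k$ components, $\max_i|p(X_i)/p^*(X_i)-1|\to0$ under that posterior. All ratios are bounded by $R$, and allowing repeated indices adds $O(n^{|j|-1})$ terms. So the expectation divided by $n^{|j|}$ tends to $\prod_r(\int D^{j_r}\pi\,d\theta)/j_r!$. Therefore

$$n^{\alpha q}\frac{Z(j)}{Z_k}\longrightarrow\frac{\Gamma(K\alpha)}{\Gamma(k\alpha)}\prod_r\kappa_{j_r}.$$

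Sum over $j\in\{0,\dots,J\}^q$ and over the $\binom Kq$ sets of surplus labels. The overlaps have vanishing posterior probability, since $k$ groups have sizes of order $n$. By tightness, the remaining posterior probability vanishes as $n\to\infty$ and then $J\to\infty$. This proves both limits in (iii). The claims on $\Delta_n$ follow from (1). □

# APPENDIX D: PROOF OF THEOREM 4(ii)

Choose $x,x'\in\mathcal X$ with maximisers $\theta_x\ne\theta_{x'}$, and normalise both maximal log-likelihoods to zero. Give every individual the observations $(x_1,\dots,x_4)=(x,x',x,x')$. Let $w$ be the initial distribution and $Q$ the transition matrix.

The allocation in which every path is $(1,2,1,2)$ leaves state 3 empty. Its prior probability is $E(w_1^nQ_{12}^{2n}Q_{21}^n)\ge cn^{-6\alpha}$. By Lemma 1, it contributes at least $cn^{-6\alpha-d}$ to the marginal likelihood. By (1), it suffices to bound the whole marginal likelihood by $Cn^{-6\alpha-d}$.

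The likelihood is at most $e^{-cnV}$, where $V$ is the mean of $\sum_j|\theta_{S_j}-\theta_{x_j}|^2$ over the path law. We may therefore assume that $V$ is below a small constant. Give each state the type $x$ or $x'$ according to the nearer maximiser. A visit to a state of the wrong type adds at least $c$ to the sum, so both types occur.

We use two facts about Beta variables. If $Y$ is Beta with first parameter $\alpha'$, then $Ee^{-tY}\le C(1+t)^{-\alpha'}$, and $E(1+nY)^{-r}\le Cn^{-\alpha'}$ for $r>\alpha'$. Also, one coordinate of a Dirichlet vector is independent of the renormalised remaining ones.

*States 1 and 3 have type $x$, and state 2 has type $x'$.* Then $P(S_2=2)\ge1/2$. With $u_s=w_s+Q_{2s}$,

$$CV\ge w_2+Q_{22}+|\theta_2-\theta_{x'}|^2+\sum_{s=1,3}u_s\big(Q_{s1}+Q_{s3}+|\theta_s-\theta_x|^2\big).$$

By symmetry assume $u_1\ge u_3$, so that $u_1\ge1/2$. Integrating over the $\theta_s$ and over rows 1 and 3 of $Q$ leaves at most

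$$Cn^{-2\alpha-d}e^{-cn(w_2+Q_{22})}(1+nu_3)^{-2\alpha-d/2}.$$

Since $(1+nu_3)^2\ge(1+nw_3)(1+nQ_{23})$, the integrals over $w$ and over row 2 each contribute at most $Cn^{-2\alpha}$.

*State 1 has type $x$, and states 2 and 3 have type $x'$.* Then $w_1\ge1/2$ and

$$CV\ge w_2+w_3+Q_{11}+|\theta_1-\theta_x|^2+\sum_{s=2,3}Q_{1s}\big(Q_{s2}+Q_{s3}+|\theta_s-\theta_{x'}|^2\big).$$

Assume $Q_{12}\ge Q_{13}$, so that $Q_{12}\ge1/4$. Integrating over everything except row 1 leaves at most

$$Cn^{-4\alpha-d}e^{-cnQ_{11}}(1+nQ_{13})^{-2\alpha-d/2}.$$

Row 1 contributes at most $Cn^{-2\alpha}$. Both cases give $Cn^{-6\alpha-d}$. □

# APPENDIX E: PROOF OF THEOREM 5

Let $p_\vartheta$ be the density of one individual's data. Put $\mathcal L(\vartheta)=\prod_ip_\vartheta(X_i)/p_{\vartheta_0}(X_i)$, and let $Z$ be its integral under the prior $\Pi$. Write $F(x)$ for an envelope of the form $Ce^{C|x|}$; all its moments are bounded uniformly in $\vartheta$. Given any path, the density of the data lies between $1/F$ and $F$, and its gradient in the $\theta_s$ is at most $F$.

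It follows that $|\log\mathcal L|\le n^{-1}\sum_iF(X_i)$ within distance $1/n$ of $\vartheta_0$. Hence $Z\ge n^{-C}$ with probability tending to one.

Call a probability *negligible* if it is $O(n^{-r})$ for every $r$. We use two facts.

(a) *If an event $E$ concerning $(\vartheta,S,X)$ is negligible under their joint Bayesian law, then $\Pi(E|X)=o_P(1)$.* Indeed, that probability is the mean of $Z\,\Pi(E|X)$ under $\vartheta_0$.

(b) *Let a Markov kernel $\vartheta\mapsto\vartheta'$ send the restriction of $\Pi$ to a set $E$ to a measure at most $r_n\Pi$. Suppose that $|p_{\vartheta'}/p_\vartheta-1|\le n^{-1/2-\eta}F$ for some $\eta>0$. Then $\Pi(E|X)\le e\,r_n+o_P(1)$.*

To prove (b), put $Y_i=p_{\vartheta'}(X_i)/p_\vartheta(X_i)-1$. Under $\vartheta$ these variables are independent and centred. By moment inequalities of arbitrarily high order, $\sum Y_i^2\le1/4$ and $|\sum Y_i|\le1/2$ except with negligible probability. Then $\sum\log(1+Y_i)\ge\sum Y_i-\sum Y_i^2\ge-1$, so $\mathcal L(\vartheta)\le e\mathcal L(\vartheta')$. Such pairs contribute at most $e\,r_nZ$ to $Z\,\Pi(E|X)$. The other pairs contribute $o_P(Z)$, as in (a).

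Fix a state $s$ and a number $0<\eta\le1/16$ with $1/2-2\eta>\beta$. It will be decreased once more below.

*The state is not rare.* Apply (b) to $E=\{w_s\le n^{-1/2-2\eta}\}$. Redraw $w_s$ from its prior conditioned on $w_s\le n^{-1/2-\eta}$, keeping the ratios of the other weights and all remaining parameters. Then $r_n\le Cn^{-\alpha\eta}$. So, with posterior probability tending to one,

$$v_s\ge w_s>n^{-1/2-2\eta}.\tag{12}$$

*The state is not near the boundary.* Let $d_s$ be the distance from $\theta_s$ to $\partial\Theta$, and let $b_s=n^\eta(nv_s)^{-1/2}$. Under (12), $b_s\le n^{-1/8}$. Let $H(\vartheta)$ be the squared $L^2$ distance, on the unit ball, between the moment generating functions of $p_\vartheta$ and $p_{\vartheta_0}$.

Under any $\vartheta$, the empirical moment generating function is within $n^{-1/3}$ of its mean in this norm, except with negligible probability. By (a) and the triangle inequality, $H\le4n^{-2/3}$ with posterior probability tending to one.

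We now use the Łojasiewicz inequality (Bierstone and Milman, 1988, Theorem 6.4). If $f_1,f_2$ are continuous subanalytic functions on a compact subanalytic set, and $f_2=0$ wherever $f_1=0$, then $|f_2|\le C|f_1|^\sigma$ for some $\sigma>0$. The functions $H$ and $v_s$ are analytic, and $d_s$ is semialgebraic. So [W3] gives $v_s\le C(H+d_s)^\sigma$, with $\sigma$ independent of $\eta$.

To exclude $d_s\le2b_s$, it therefore suffices to consider the set $E$ on which (12) holds, $d_s\le2b_s$ and $v_s\le Cn^{-\sigma/8}$. Let $\delta_s$ be the smaller of $n^{-1/2-\eta}/v_s$ and half the radius of $\Theta$. Keep the direction of $\theta_s$ from the centre, and redraw $d_s$ from its conditional prior given $d_s\le\delta_s$.

Only paths visiting $s$ are affected, so $|p_{\vartheta'}/p_\vartheta-1|\le v_s\delta_sF$. Fact (b) applies with

$$r_n\le C\sup_E\frac{b_s}{\delta_s}\le C\big(n^{-1/8}+n^{2\eta-\sigma/16}\big).$$

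This tends to zero if $\eta<\sigma/32$. Hence $d_s>2b_s$ with posterior probability tending to one.

*Conclusion.* Under any $\vartheta$ satisfying (12), we have $n_s\ge nv_s/2\ge m$ except with negligible probability. Given $S$, the observations in state $s$ are independent with mean $\nabla\psi(\theta_s)$. Their average is within $n^{\eta/2}n_s^{-1/2}$ of this mean, again except with negligible probability. Since $\nabla\psi$ is a diffeomorphism onto its open range, this gives $|\hat\theta_{A_s}-\theta_s|\le b_s$ for large $n$.

By (a), with posterior probability tending to one, $S\in B$ and every $\hat\theta_{A_s}$ lies in $\Theta$ at distance at least $b_s\ge n^\eta(2n_s)^{-1/2}$ from $\partial\Theta$. The substitution of Lemma 1 then gives $\hat g(A_s)/g(A_s)\to1$ uniformly on this event.

Finally, $\hat g\le Cg$ for every nonempty group. Indeed, when a stationary point $\hat\theta_A$ lies in $\Theta$, we have $\ell_A\ge\hat\ell_A-C\nu|\theta-\hat\theta_A|^2$ on $\Theta$ and $|J_A|\ge c\nu^d$. Thus $\omega$ is bounded, $E^\Pi|\omega-1|\to0$ in probability, and (1) completes the proof. □
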